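# Multi-Class Correlated Pattern Mining Beyond the Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search for patterns that correlate with $d$ classes is pruned by maximizing the correlation measure over a box. Nijssen and Kok showed that for $\chi^2$ and boxes that start at the origin, the maximum lies on an axis and can be found in $O(d)$ time. They left information gain open. We give a prune test for both information gain and $\chi^2$, on arbitrary boxes, that never loses a solution and is tight up to a factor $1-\varepsilon$ in the threshold. It takes $O(\min\{d/\varepsilon,\ d^{3/2}/\sqrt\varepsilon\})$ operations, whatever the size of the database. An exact test is NP-hard when class sizes are written in binary. Under the Strong Exponential Time Hypothesis, no test that is subexponential in $d$ improves the exponent $1/2$. For boxes that start at the origin we also extend the exact axis formula to the non-convex gain ratio. Finally, we show that the largest box of frequency thresholds for information gain is NP-hard to find, but admits a fully polynomial approximation scheme.

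## 1 Introduction

Patterns that separate the classes of a labeled database are useful as features and as descriptions. The usual way to find all patterns whose correlation reaches a threshold $\theta$ is branch and bound [13]. At each node of the search, the class frequencies of the remaining patterns lie in a box. The node can be discarded if the measure stays below $\theta$ on that box. For a convex measure it is enough to inspect the corners, but with $d$ classes there are $2^d$ of them.

Nijssen and Kok [15] proved that for $\chi^2$ only the $d$ corners on the axes matter. Their theorem has two limits. It fails for information gain, for which they asked how to find a largest box of minimum frequency thresholds. It also requires the box to start at the origin, so it does not cover the stronger two-sided bounds that were later introduced for two classes [14].

We address both limits.

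- Our main result is a prune test for information gain and $\chi^2$ on arbitrary boxes (Theorem 2). It loses no solutions, and it discards every box that the inspection of all $2^d$ corners would discard at threshold $(1-\varepsilon)\theta$. For fixed $\varepsilon$ it takes $O(d)$ operations.
- The factor $1-\varepsilon$ cannot be removed in time polynomial in the input length unless P = NP. Under the Strong Exponential Time Hypothesis (SETH), our exponent of $1/\varepsilon$ is optimal among tests that are subexponential in $d$ (Theorem 3).
- The exact axis formula extends to a family of measures that need not be convex, including gain ratio. An impurity gain has, up to a constant, at most one continuous symmetric normalization for which the formula holds (Theorem 1).
- We answer the question about thresholds for information gain (Theorem 4). A largest box is explicit for equal class sizes. In general it is NP-hard to find, but its volume can be approximated to any accuracy.

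Section 2 fixes notation. Section 3 treats the exact formula, Section 4 arbitrary boxes, and Section 5 thresholds. Section 6 discusses earlier work, Section 7 describes the algorithm, and Section 8 lists what remains open. The longer proofs are in the Appendix.

## 2 Boxes in ROC Space

There are $d\ge2$ classes of sizes $n_1,\dots,n_d\ge1$. Let $N=\sum_i n_i$ and $p_i=n_i/N$. The *stamp point* $\mathbf a\in[0,1]^d$ of a pattern lists the fraction of each class that it covers. Its overall frequency is $\mu(\mathbf a)=\sum_i p_ia_i$.

An *impurity* is a continuous concave function $\varphi$ on $[0,1]$ that is zero at both ends and positive in between. Given an impurity and a function $\kappa$ that is positive on $(0,1)$, put

$$J(\mathbf a)=\varphi(\mu(\mathbf a))-\sum_i p_i\varphi(a_i)\ \ge 0,\qquad \rho(\mathbf a)=\frac{J(\mathbf a)}{\kappa(\mu(\mathbf a))},$$

with $\rho(\mathbf a)=0$ if $\mu(\mathbf a)\in\{0,1\}$. With $h(x)=-x\ln x-(1-x)\ln(1-x)$ we obtain three standard measures, all with values in $[0,1]$.

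| Measure | $\varphi(x)$ | $\kappa(x)$ |
|---|---|---|
| $\chi^2/N$ | $x(1-x)$ | $x(1-x)$ |
| information gain | $h(x)$ | $1$ |
| gain ratio [16] | $h(x)$ | $h(x)$ |

At a search node, let $\mathbf u$ be the stamp point of the current pattern. Let $\mathbf l$ describe the examples that are known to be covered by every pattern below the node. The best bound that this information allows is

$$U(\mathbf l,\mathbf u)=\sup\{\rho(\mathbf a):\mathbf l\le\mathbf a\le\mathbf u\}.$$

We write $U(\mathbf u)$ if $\mathbf l=\mathbf 0$, and $U$ if the box is clear.

For the three measures in the table, $J$ is convex (it is a variance or a mutual information) and $\kappa$ is concave. So for every *level* $t\ge0$ the function

$$F_t(\mathbf a)=J(\mathbf a)-t\,\kappa(\mu(\mathbf a))$$

is convex, and $\rho(\mathbf a)>t$ holds exactly when $F_t(\mathbf a)>0$. The sublevel sets of $\rho$ are therefore convex. It follows that $U$ is attained at a corner of the box. Since $\rho(\mathbf 0)=0$, it also follows that $\rho$ is nondecreasing along each axis.

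## 3 Measures that Peak on an Axis

Let $\mathbf e_i$ be the $i$th unit vector. The result of [15] for $\chi^2$ is the *axis formula*

$$U(\mathbf u)=\max_i\rho(u_i\mathbf e_i).\tag{1}$$

It is derived there from convexity and a second condition on the corners of cubes, by comparing a point with the axis point of its largest coordinate. For our measures the same comparison needs only a condition on $\kappa$.

**Theorem 1.** *Let $g=\varphi/\kappa$ on $(0,1)$.*

*(a) If $g$ is nonincreasing, then $\rho(\mathbf a)\le\rho(a_k\mathbf e_k)$ whenever $a_k=\max_i a_i$. If $\rho$ is also nondecreasing along each axis, then (1) holds for all class sizes. In particular it holds for $\chi^2$ and for gain ratio.*

*(b) Suppose that $g$ is continuous and symmetric, that is, $g(x)=g(1-x)$. If (1) holds for all databases with three classes, then $g$ is constant.*

*Proof.* (a) We may assume that $0<\mu=\mu(\mathbf a)<1$. Put $\lambda=\varphi(a_k)/a_k$ and $\nu=p_ka_k\le\mu$. By concavity, $\varphi(x)/x$ is nonincreasing. Hence $\varphi(a_i)\ge\lambda a_i$ for all $i$, and

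$$0\le\frac{J(\mathbf a)}{\varphi(\mu)}\le1-\frac{\lambda\mu}{\varphi(\mu)}\le1-\frac{\lambda\nu}{\varphi(\nu)}=\frac{J(a_k\mathbf e_k)}{\varphi(\nu)}.$$

Multiplying by $g(\mu)\le g(\nu)$ gives the inequality, and monotonicity along the axes gives (1).

(b) Take class sizes $i,j,N-i-j$ and $\mathbf u=(1,1,0)$. Then (1) gives

$$g\big((i+j)/N\big)\le\max\{g(i/N),g(j/N)\}.$$

If $i+j>N$, apply this to $N-i$ and $N-j$. By symmetry the same inequality holds with $i+j$ reduced modulo $N$.

Suppose that $g$ is not constant. By continuity there are a prime $N$ and $0<k,k'<N$ with $g(k/N)<g(k'/N)$. The residues $j$ with $j=0$ or $g(j/N)\le g(k/N)$ are closed under addition and include $k$. They therefore include $k'$, a contradiction. $\square$

A minimum gain ratio constraint thus gives a disjunction of $d$ minimum frequency constraints, and an exact $O(d)$ test on boxes that start at the origin.

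Gain ratio is not covered by [15], because it is not convex. Indeed $\rho(x\mathbf e_i)=1-p_ih(x)/h(p_ix)\sim\ln(1/p_i)/\ln(1/x)$ as $x\to0$, whereas a convex measure that vanishes at the origin is $O(x)$.

## 4 Arbitrary Boxes and Information Gain

For information gain, (1) can fail by an unbounded factor. With an even number of equal classes and $\mathbf u=(1,\dots,1)$, its left side is $\ln2$ and its right side is $h(1/d)$. We have to look beyond the axes.

**Definition 1.** A prune test receives the class sizes, a box, a threshold $\theta\in(0,1]$ and an accuracy $\varepsilon\in(0,1)$. It is *$\varepsilon$-tight* if it answers "keep" whenever $U\ge\theta$, and "prune" whenever $U\le(1-\varepsilon)\theta$.

A miner that uses such a test still returns exactly the patterns with $\rho\ge\theta$. Only the number of visited nodes depends on $\varepsilon$. We count arithmetic operations, comparisons, square roots and logarithms at unit cost.

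**Theorem 2.** *Let $\rho$ be information gain or $\chi^2/N$, and let $m=\min\{d,1/\varepsilon\}$. For arbitrary class sizes and boxes there is a deterministic $\varepsilon$-tight test that takes*

$$O\big(d\log(2/\varepsilon)+m^{3/2}\varepsilon^{-1/2}\big)$$

*operations. For information gain, a corner with $\rho\ge(1-\varepsilon)U$ can be computed within the same bound.*

The proof is in Appendix A.1. The bound is $O(\min\{d/\varepsilon,\ d^{3/2}/\sqrt\varepsilon\})$. Appendix A.2 shows that on rational input an $\varepsilon$-tight test also runs in bit time $\varepsilon^{-1/2}$ times a polynomial in the input length.

The next theorem shows that the approximation and this exponent are both needed. Its NP-hardness statement for information gain is due to Kovačević et al. [12].

**Theorem 3.** *Let class sizes be given in binary. Consider either information gain with $\mathbf l=\mathbf 0$, or $\chi^2/N$ with arbitrary boxes. Deciding whether $U\ge\theta$ is NP-hard. Under SETH there is no $\alpha>0$ for which an $\varepsilon$-tight test runs in bit time $2^{o(d)}\varepsilon^{-1/2+\alpha}$ times a polynomial in the input length.*

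*Proof.* The NP-hard problem Partition asks whether positive integers $k_1,\dots,k_d$ with sum $K$ have a subset $S$ with sum $k(S)=K/2$. Put $\varepsilon=1/(4K^2)$.

For information gain take $n_i=k_i$, the box $[0,1]^d$, and a rational $\theta\in[\ln2-\varepsilon,\ln2)$ with $O(\log K)$ bits. The corner values are $h(k(S)/K)$. If a partition exists, then $U=\ln2>\theta$. Otherwise $h(\frac12+x)\le\ln2-2x^2$ gives $U\le\ln2-2\varepsilon\le(1-\varepsilon)\theta$.

For $\chi^2/N$ take $n_i=3k_i$, the box $[\frac13,\frac23]^d$ and $\theta=\frac19$. With $\xi=(2k(S)-K)/(3K)$, the corner values are

$$1-\frac{8}{9(1-\xi^2)}\le\frac{1-8\xi^2}{9}.$$

If a partition exists, then $U=\theta$. Otherwise $|\xi|\ge1/(3K)$ at every corner, and $U\le(1-\varepsilon)\theta$.

In both cases an exact or $\varepsilon$-tight test decides Partition. Now consider Subset Sum with target $B$ and $n$ numbers, each at most $B$, with sum $A$. Adding the number $|A-2B|$, if it is nonzero, gives an equivalent Partition instance with $K\le2nB$. We may assume $\alpha<\frac12$. The supposed test then solves Subset Sum in time $2^{o(n)}B^{1-\alpha}$. Abboud et al. [1] proved that under SETH, for each $\alpha>0$ there is a $\beta>0$ such that Subset Sum has no $O(2^{\beta n}B^{1-\alpha})$ algorithm. $\square$

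The hardness concerns the dependence on $N$. A dynamic program over the integer supports computes $U$ exactly in $O(dN)$ operations, while the bound of Theorem 2 does not involve $N$.

## 5 Choosing Thresholds for Information Gain

In this section $\rho$ is information gain and $0<\theta<\ln2$. Call $\boldsymbol\tau\in[0,1]^d$ *safe* if $U(\boldsymbol\tau)\le\theta$. Every pattern with gain above $\theta$ then satisfies

$$a_1>\tau_1\ \vee\ \dots\ \vee\ a_d>\tau_d,$$

so an ordinary frequent pattern miner can supply all candidates. The *volume* of $\boldsymbol\tau$ is $\prod_i\tau_i$. The question of [15] is how to find a largest safe box.

We use the capacity of the Z-channel (see [8]),

$$Z(x)=\max_{0\le s\le1}\big(h(sx)-s\,h(x)\big)=\ln\big(1+e^{-h(x)/x}\big),\qquad Z(0)=0.$$

It increases continuously and strictly from $0$ to $\ln2$ on $[0,1]$. It is convex, being a maximum of mutual informations that are convex in $x$.

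**Theorem 4.** *Let $\tau^*=Z^{-1}(\theta)$ and $p_{\max}=\max_ip_i$.*

*(a) The cube $(\tau^*,\dots,\tau^*)$ is safe for all $d$ and all class sizes. If $p_{\max}<\frac12$, then every safe $\boldsymbol\tau$ has average threshold*

$$\sum_ip_i\tau_i\le\frac{\tau^*}{1-4p_{\max}^2}.$$

*(b) For equal class sizes, the safe box of largest volume is a cube. Its side is the largest $x\in[0,1]$ with $h(kx/d)-(k/d)h(x)\le\theta$ for all $1\le k<d$.*

*(c) For arbitrary class sizes, a safe box with at least $1-\varepsilon$ times the largest volume can be computed in a number of operations polynomial in $d$, $1/\varepsilon$ and $\log(1/\theta)$.*

*(d) With class sizes in binary, it is NP-hard to compute a safe box of largest volume, or even one that is maximal under inclusion.*

The proof is in Appendix A.3. For small $\theta$ we have $\tau^*\sim e\theta$, independently of the number of classes. If no class holds more than a tenth of the data, no safe choice of thresholds exceeds $\tau^*$ by more than $4.2\%$ on average.

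## 6 Related Work

Morishita and Sese [13] introduced corner bounds for convex measures with two classes. Bounds of this kind for more classes were used by Zimmermann and De Raedt [18]. Grosskreutz et al. [9] gave tight multi-class bounds together with cheaper relaxations. The closest work is that of Nijssen and Kok [15], whose exact test remains the method of choice for $\chi^2$ with $\mathbf l=\mathbf 0$. Nonzero lower bounds were exploited for two classes by Nijssen, Guns and De Raedt [14]. Cheng et al. [6] derived a threshold on the overall support from a bound on information gain. We know of no earlier multi-class test for information gain, or for $\chi^2$ on arbitrary boxes, that is linear in $d$, independent of $N$, and tight up to a prescribed factor.

The unconstrained maximization of mutual information was related to Partition in [12]. Our reduction for $\chi^2$ follows the idea by which Ferson et al. [7] showed that maximizing the variance of interval data is NP-hard. For that problem, Černý et al. [5] analyze an exact algorithm that is fast on random inputs and exponential in the worst case.

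Our algorithm borrows several classical ideas. Trimming partial solutions and treating light items greedily go back to approximation schemes for knapsack [11]. For $\chi^2$ at a fixed level, maximizing $F_t$ over the corners is a half-product problem, which has approximation schemes relative to its own objective [3]. It is also known that a convex curve can be approximated with $O(\varepsilon^{-1/2})$ pieces [17]. What we add is a lower bound that turns additive into relative error on every box (Lemma 1), and a trimming step that keeps second-order accuracy near frequencies $0$ and $1$, where both measures are singular (Lemma 2).

## 7 The Algorithm

Let $\rho$ be information gain or $\chi^2/N$. Call a class *free* if $l_i<u_i$. At most one class has $p_i>\frac12$. We fix its frequency at $l_i$ and at $u_i$ in turn, and keep the box if either of the two resulting boxes is kept. A box without free classes is evaluated directly. So we may assume that free classes exist and that each has $p_i\le\frac12$.

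Define the *weight* and *cost* of a class by

$$w_i=p_i(u_i-l_i),\qquad c_i=p_i\big(\varphi(u_i)-\varphi(l_i)\big),$$

and write $w(S)$ and $c(S)$ for their sums over a set $S$. Put

$$x_0=\mu(\mathbf l),\quad x_1=1-\mu(\mathbf u),\quad T=\sum_iw_i=1-x_0-x_1,\quad \Delta=\frac{T^2}{x_0+T}+\frac{T^2}{x_1+T}.$$

We identify a corner with the set $S$ of free classes at their upper bound. With $\psi_t=\varphi-t\kappa$ and $c_0=\sum_ip_i\varphi(l_i)$,

$$F_t(S)=\psi_t(x_0+w(S))-c(S)-c_0 .$$

Here $\psi_t(x)$ is $h(x)-t$ or $(1-t)x(1-x)$, which is concave for $t\le1$.

If $d\le1/\varepsilon$, all free classes are called *heavy*. Otherwise a free class is heavy if $w_i>\varepsilon T/128$, and *light* if not. Let $M$ be the number of heavy classes, or $1$ if there are none. Then $M\le128m$. Put

$$\delta=\frac{\varepsilon\Delta}{64},\qquad\eta^2=\frac{\delta}{40M}.$$

The test is given in Figure 1. A set is stored as its weight, its cost and a pointer to the set it was built from.

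> 1. If $\Delta\ge32\theta$, answer "keep". Otherwise let $t=\theta-\delta$.
> 2. Start with the list $\mathcal L=(\emptyset)$ and current level $t$.
> 3. For each heavy class $i$: merge $\mathcal L$ by weight with a copy in which $i$ is added to every set; trim the result at the current level (Lemma 2); lower the level by $20\eta^2$.
> 4. Complete each set of $\mathcal L$ with light classes in at most two ways (Lemma 3).
> 5. Answer "keep" if one of these corners has $\rho>(1-\varepsilon)\theta$, and "prune" otherwise.

**Fig. 1.** An $\varepsilon$-tight prune test.

## 8 Conclusions

Pruning in time linear in the number of classes is not confined to $\chi^2$ on boxes that start at the origin. On such boxes it is also exact for gain ratio. On arbitrary boxes it is possible to any fixed accuracy for both $\chi^2$ and information gain.

We have not optimized the constants or run experiments, and for few classes the inspection of all corners will be faster. Two questions remain: whether the factor $m^{3/2}$ can be reduced, and whether Theorem 2 holds for gain ratio.

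## A Proofs

### A.1 The Prune Test

We keep the notation and assumptions of Section 7. Let

$$D(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad\sigma(x)=\big(\sqrt x,\sqrt{1-x}\big).$$

The inequality $\ln s\le s-1$ gives the standard bounds

$$\|\sigma(x)-\sigma(y)\|^2\le D(x,y)\le\frac{(x-y)^2}{y(1-y)}\qquad(0<y<1).\tag{2}$$

Our first lemma says that a wide box contains a highly correlated corner.

**Lemma 1.** $U\ge\Delta/32$.

*Proof.* With $\mu=\mu(\mathbf a)\in(0,1)$, information gain equals $\sum_ip_iD(a_i,\mu)$, and $\chi^2/N$ equals $\sum_ip_i(a_i-\mu)^2/(\mu(1-\mu))$. By (2), both measures satisfy

$$\rho(\mathbf a)\ge\sum_ip_i\|\sigma(a_i)-\sigma(\mu)\|^2\ge\frac12\sum_{i,j}p_ip_j\|\sigma(a_i)-\sigma(a_j)\|^2 .$$

The second step holds because a mean squared distance is smallest at the centroid. If $\mu\in\{0,1\}$, all three expressions are zero.

Choose a corner uniformly at random. The vectors $\sigma(a_i)$ are independent, with variances $v_i=\frac14\|\sigma(u_i)-\sigma(l_i)\|^2$. For $i\ne j$ their expected squared distance is at least $v_i+v_j$. Since $p_i\le\frac12$ whenever $v_i>0$,

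$$U\ge\sum_ip_i(1-p_i)v_i\ge\frac18\sum_ip_i\|\sigma(u_i)-\sigma(l_i)\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\sum_ip_i\big(\sqrt{u_i}-\sqrt{l_i}\big)^2\ge\big(\sqrt{x_0+T}-\sqrt{x_0}\big)^2\ge\frac{T^2}{4(x_0+T)}.$$

The second coordinate of $\sigma$ gives the same bound with $x_1$. Adding the two proves the lemma. $\square$

The next lemma shortens a list of partial solutions. Put

$$f_t(S,y)=\psi_t(x_0+w(S)+y)-c(S),$$

where $y$ stands for the weight that the remaining classes will add.

**Lemma 2.** *Let $t\in[0,1]$ and $W+Y=T$, with $W>0$ and $Y\ge0$. Let $\mathcal L$ be a nonempty list of sets of weight at most $W$, sorted by weight. In $O(|\mathcal L|+1+\sqrt\Delta/\eta)$ operations one can select a sublist $\mathcal L'$ of $O(1+\sqrt\Delta/\eta)$ sets such that for all $y\in[0,Y]$,*

$$\max_{S\in\mathcal L'}f_{t-20\eta^2}(S,y)\ge\max_{S\in\mathcal L}f_t(S,y).$$

*Proof.* If $Y=0$, keep a best set. Assume now that $Y>0$.

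*Grids.* For $X\in\{W,Y\}$, consider the roots $\sqrt{x_0+z}$ and $\sqrt{x_1+X-z}$ for $z\in[0,X]$. Each varies by at most $\sqrt\Delta$, because $\sqrt{x+T}-\sqrt x\le T/\sqrt{x+T}$. By stepping each root by $\eta$, we cut $[0,X]$ into $O(1+\sqrt\Delta/\eta)$ cells on which both roots vary by at most $\eta$.

*Selection.* Write $\mathcal L=(S_1,S_2,\dots)$. As $\psi_t$ is concave, for $i<i'$ and $y<y'$ we have

$$f_t(S_{i'},y')-f_t(S_i,y')\le f_t(S_{i'},y)-f_t(S_i,y).\tag{3}$$

So the first index $i(y)$ that maximizes $f_t(S_i,y)$ is nonincreasing in $y$. Let $y_0<y_1<\cdots$ be the grid points of $[0,Y]$. By (3), the matrix with entries $f_t(S_i,y_j)$, with rows ordered by decreasing $y_j$, is totally monotone. The algorithm of [2] finds the first maximum in every row of such a matrix in time linear in the number of rows plus columns. This gives all $i(y_j)$.

For each cell $[y_j,y_{j+1}]$, take the sets with indices from $i(y_{j+1})$ to $i(y_j)$. Group them by the cell of $[0,W]$ that contains their weight, with boundary points assigned to the lower cell. From each group keep a best set at $y_j$ and a best set at $y_{j+1}$.

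Consecutive index ranges share only an endpoint. Hence the number of groups is at most the total number of cells in the two grids. The total length of the ranges is at most $|\mathcal L|$ plus the number of cells of $[0,Y]$. This proves the bounds on size and time.

*Error.* Fix $y\in[y_j,y_{j+1}]$, and let $\bar y$ be the nearer end of this cell. The set $S=S_{i(y)}$ lies in one of the groups of the cell. Let $S'$ be the set kept from that group for $\bar y$, and put $x=x_0+w(S')+y$. Since $f_t(S,\bar y)\le f_t(S',\bar y)$,

$$f_t(S,y)-f_t(S',y)\le E:=\iint|\psi_t''(x_0+r+s)|\,dr\,ds,$$

where $r$ ranges between $w(S)$ and $w(S')$, and $s$ between $y$ and $\bar y$. As $f_{t-20\eta^2}(S',y)=f_t(S',y)+20\eta^2\kappa(x)$, it remains to show that $E\le20\eta^2\kappa(x)$.

For information gain the integrand is

$$\frac1{x_0+r+s}+\frac1{x_1+(W-r)+(Y-s)}\le\frac1{\sqrt{(x_0+r)(x_0+s)}}+\frac1{\sqrt{(x_1+W-r)(x_1+Y-s)}}.$$

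Each term on the right integrates to at most $(2\eta)^2$. So $E\le8\eta^2$, and $\kappa=1$.

For $\chi^2/N$ we have $E\le2\,|w(S)-w(S')|\,|y-\bar y|$. Put $A=x_0+w(S')$ and $B=x_0+y$, which are both at most $x$. The first root gives

$$|w(S)-w(S')|\le2\eta\sqrt A+\eta^2,\qquad|y-\bar y|\le y-y_j\le\min\{2\eta\sqrt B,\ B\}.$$

The product is at most $4\eta^2\sqrt{AB}+\eta^2B\le5\eta^2x$. In the same way, the second root and $|y-\bar y|\le y_{j+1}-y$ bound it by $5\eta^2(1-x)$. Thus $E\le10\eta^2\min\{x,1-x\}\le20\eta^2\kappa(x)$. $\square$

For the light classes we need a chord estimate. Let $t\in[0,1]$, $0<z<1$, $w>0$, and $0\le x-zw<x+(1-z)w\le1$. Then

$$\psi_t(x)-(1-z)\psi_t(x-zw)-z\,\psi_t(x+(1-z)w)\le\frac{z(1-z)w^2}{x(1-x)}\,\kappa(x).\tag{4}$$

For $\chi^2/N$ the left side is $(1-t)z(1-z)w^2$. For information gain it is $(1-z)D(x-zw,x)+zD(x+(1-z)w,x)$, and (2) applies.

**Lemma 3.** *Let $\gamma=\delta/2$ and $0\le t\le1-\gamma$. Given $L$ sets $S$ of heavy classes, in $O((d+L)\log(2L))$ operations one can find for each of them two sets $P,P'$ of light classes with the following property. If $F_{t+\gamma}(S\cup Q)>0$ for some set $Q$ of light classes, then $F_t(S\cup P)>0$ or $F_t(S\cup P')>0$.*

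*Proof.* If there are no light classes, take $P=P'=\emptyset$. Otherwise order them by increasing slope $c_i/w_i$, breaking ties by index. Let $C$ be the piecewise linear function through the points $(w(P),c(P))$, where $P$ runs over the prefixes of this order. It is convex, and $c(Q)\ge C(w(Q))$ for every $Q$ by the greedy rule for fractional knapsack.

Let $y^*$ maximize the concave function $f_{t+\gamma}(S,y)-C(y)$. Choose consecutive prefixes $P$ and $P'=P\cup\{k\}$ with $y^*=w(P)+zw_k$ and $z\in[0,1]$. Put $x=x_0+w(S)+y^*$. If a set $Q$ as in the lemma exists, then

$$f_t(S,y^*)-C(y^*)-c_0>\gamma\,\kappa(x).$$

For $z\in\{0,1\}$ we are done. Otherwise, since $x\ge x_0+zw_k$ and $1-x\ge x_1+(1-z)w_k$,

$$\frac{z(1-z)w_k^2}{x(1-x)}\le w_k\left(\frac{zw_k}{x_0+zw_k}+\frac{(1-z)w_k}{x_1+(1-z)w_k}\right)\le\frac{w_k\Delta}{T}\le\gamma .$$

The last step uses $w_k\le\varepsilon T/128$. Now (4) gives $(1-z)F_t(S\cup P)+zF_t(S\cup P')>0$.

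We find the classes $k$ without sorting. Split the light classes at the median slope in linear time [4]. Send each $S$ to the upper half if the right derivative of its concave function at the splitting point is positive, and to the lower half otherwise. Recurse on those halves that receive a set, passing on the total weight and cost of the preceding classes.

At depth $j$ there are at most $\min\{2^j,L\}$ active blocks, each of size $O(d/2^j)$. The total work is $O(d\log(2L)+L\log(2d))$, and $L\log(2d)=O(d+L\log(2L))$. $\square$

*Proof. (Theorem 2)* Run steps 2–4 of Figure 1 from any level $t\in[\delta,1]$, using Lemma 3 at level $t-\delta$. We claim:

$$\text{if }U>t,\text{ then one of the resulting corners has }\rho>t-\delta.\tag{5}$$

Suppose that $U>t$. At the start, some set in the list can be extended by unprocessed classes to a corner at which $F$, at the current level, is positive. Merging preserves this property. Trimming and lowering the level preserve it by Lemma 2, where $W$ is the weight of the processed classes and $y$ is the weight of the extension. In total the level drops by at most $20\eta^2M=\delta/2$. Lemma 3 then gives (5).

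If $\Delta\ge32\theta$, then $U\ge\theta$ by Lemma 1, and step 1 is correct. Otherwise $0<\delta<\varepsilon\theta/2$, so $t=\theta-\delta$ lies in $[\delta,1]$. If $U\ge\theta$, then (5) gives a corner with $\rho>\theta-2\delta>(1-\varepsilon)\theta$. If $U\le(1-\varepsilon)\theta$, no such corner exists. So the test is $\varepsilon$-tight.

Every list has $O(1+\sqrt\Delta/\eta)=O(\sqrt{m/\varepsilon})$ entries. Step 3 therefore takes $O(m^{3/2}\varepsilon^{-1/2})$ operations. Light classes exist only if $d>1/\varepsilon$. In that case $L=O(1/\varepsilon)=O(d)$, and step 4 takes $O(d\log(2/\varepsilon))$ operations.

For information gain the level is an additive constant in $f_t$, so the corners produced by steps 2–4 do not depend on $t$. Lemma 1 gives $\delta\le\varepsilon U/2$. Letting $t$ increase to $U$ in (5) shows that the best of these corners has gain at least $U-\delta\ge(1-\varepsilon)U$. $\square$

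### A.2 Finite Precision

Let the input be rational, and declare all free classes heavy. As grid points in Lemma 2, take the ends of the interval and the points where one of the roots is an integer multiple of $\eta$. Since $\eta^2$ is rational, all weights and grid points are multiples of $1/\Lambda$ for one integer $\Lambda$ of polynomial length. For $\chi^2/N$ the algorithm then runs exactly, on rationals of polynomial length.

For information gain, replace $h$ by a fixed rational approximation with error at most $\zeta=\min\{\Lambda^{-2},\varepsilon\theta/(32d)\}$. Since $h''\le-4$, inequality (3) remains true for multiples $y,y'$ of $1/\Lambda$, and these are the only values that occur. The error in Lemma 2 grows by at most $4\zeta$ per round, and computed gains are within $2\zeta$ of the true ones.

Suppose that step 1 does not answer. If $U\ge\theta$, some final corner has computed gain at least $\theta-\delta-(4d+2)\zeta>(1-\frac34\varepsilon)\theta$. If $U\le(1-\varepsilon)\theta$, every computed gain is below $(1-\frac34\varepsilon)\theta$. We use this cutoff in step 5.

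For both measures the bit time is $\varepsilon^{-1/2}$ times a polynomial in the input length.

### A.3 Thresholds

*Proof. (Theorem 4)* For a set $S$ of classes, let $G_S(\boldsymbol\tau)$ be the gain of the point that equals $\boldsymbol\tau$ on $S$ and is zero elsewhere. Then $U(\boldsymbol\tau)=\max_SG_S(\boldsymbol\tau)$ is convex and nondecreasing in $\boldsymbol\tau$, and $U(\mathbf 0)=0$.

(a) On the cube of side $x$, the corner $S$ has gain $h(sx)-s\,h(x)\le Z(x)$, where $s=\sum_{i\in S}p_i$. So the cube of side $\tau^*$ is safe.

Now let $p_{\max}<\frac12$. For any $\boldsymbol\tau$, put $w_i=p_i\tau_i$, $c_i=p_ih(\tau_i)$ and

$$V=\max_{\mathbf z\in[0,1]^d}\ h\Big(\sum_iz_iw_i\Big)-\sum_iz_ic_i .$$

Taking all $z_i$ equal and using the concavity of $h$ gives $V\ge Z(\mu(\boldsymbol\tau))$. We show that $U(\boldsymbol\tau)\ge(1-4p_{\max}^2)V$.

Ignore classes with $\tau_i=0$. By the greedy rule, some maximizer has at most one fractional coordinate. If it has none, then $U(\boldsymbol\tau)\ge V$. Otherwise let $z_k$ be fractional, $a=\tau_k$, and $q=\sum_iz_iw_i\in(0,1)$. Optimality gives $h'(q)=h(a)/a\ge0$, and $c_i\le h'(q)w_i$ whenever $z_i>0$. Hence $q\le\frac12$ and

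$$V\ge h(q)-qh'(q)=-\ln(1-q)\ge q.$$

The power series of $-(1-a)\ln(1-a)$ gives $h(a)/a\le\ln(1/a)+1-a/2$. As $1/q=1+e^{h(a)/a}$, we obtain

$$a/q\le a+e^{1-a/2}\le e.$$

The last inequality holds at $a=0$ and $a=1$, and in between by convexity. Rounding $z_k$ in both directions and applying (4),

$$V-U(\boldsymbol\tau)\le\frac{p_k^2a^2}{4q(1-q)}\le\frac{e^2}{2}\,p_{\max}^2\,q\le4p_{\max}^2V .$$

Put $\lambda=1-4p_{\max}^2$. If $\boldsymbol\tau$ is safe, the convexity of $Z$ gives $Z(\lambda\mu(\boldsymbol\tau))\le\lambda Z(\mu(\boldsymbol\tau))\le U(\boldsymbol\tau)\le\theta$. Thus $\lambda\mu(\boldsymbol\tau)\le\tau^*$.

(b) For equal class sizes, $U$ is invariant under permutations. Averaging a safe vector over all permutations gives a safe cube, by convexity. By the inequality of arithmetic and geometric means, this strictly increases a positive volume unless the vector was already a cube. The corner gains of a cube are the stated expressions, together with zero.

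(c) Let $\boldsymbol\tau^\circ$ be a safe vector of largest volume. Since $Z(\theta)\le\theta\ln2$, the cube of side $\theta$ is safe, so this volume is at least $\theta^d$. Put $\beta=\varepsilon/(2d)$ and

$$R=\{\boldsymbol\tau:(1-\beta)\boldsymbol\tau^\circ\le\boldsymbol\tau\le\boldsymbol\tau^\circ\}.$$

All points of $R$ are safe, and $R$ has Lebesgue measure at least $(\beta\theta)^d$.

We use the ellipsoid method [10]. Each step encloses a chosen half of the current ellipsoid in a new one, whose measure is at most $e^{-1/(2d+2)}$ times the old measure. Start from a ball of radius $\sqrt d$ that contains $[0,1]^d$. If the center $\boldsymbol\tau$ is outside $(0,1)^d$, make a coordinate cut that retains $[0,1]^d$. Otherwise use Theorem 2 to find $S$ with $G_S(\boldsymbol\tau)\ge(1-\beta)U(\boldsymbol\tau)$, and distinguish two cases.

- If $G_S(\boldsymbol\tau)>\theta$, cut with the gradient of $G_S$. It is nonzero because $G_S$ is convex and $G_S(\mathbf 0)=0$. The cut retains all safe vectors.
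- Otherwise record $(1-\beta)\boldsymbol\tau$. It is safe, since $U((1-\beta)\boldsymbol\tau)\le(1-\beta)U(\boldsymbol\tau)\le\theta$. Cut with the gradient of $\sum_i\ln\tau_i$, retaining all positive vectors whose volume is at least that of $\boldsymbol\tau$.

After $O(d^2\log(d/(\beta\theta)))$ steps the ellipsoid has smaller measure than $R$. So a point of $R$ has been discarded, which can only happen in the second case. The vector recorded at that step has at least $(1-\beta)^{2d}\ge1-\varepsilon$ times the volume of $\boldsymbol\tau^\circ$. We return the recorded vector of largest volume.

(d) Take the information gain instance from the proof of Theorem 3. The vector $(1,\dots,1)$ is safe exactly when there is no partition, and it is then the only maximal safe vector. Any maximal safe vector therefore decides Partition. A safe vector of largest volume is maximal, because that volume is positive. $\square$
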